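# HOW MANY WRONG ANSWERS DOES IT TAKE FOR SCORES TO HURT A VOTE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighting sampled solutions by a calibrated score can be less accurate than counting them. Recent counterexamples show this even when errors are spread evenly, but they may use very many wrong answers. We determine how many are needed. We assume iid samples, calibrated scores, a correct answer more likely than each wrong one, and a choice among wrong answers that is independent of the score. We first characterize the bounded positive weights that, for every score distribution, match or beat plurality at all sufficiently large budgets. Only the largest share of errors received by one wrong answer matters. Our main theorem concerns weights $1+\eta b(v)$, where the bonus $b$ is nondecreasing and Lipschitz and $\eta$ is below a constant depending only on $b$. For these weights, the same condition is necessary and sufficient to avoid a loss at *every* budget. For $b(v)=(v-1/2)_+$ and such $\eta$, the smallest counterexample has exactly $\lfloor e^{8/\eta}\rfloor+1$ wrong answers. For the weight $\max(v,1/2)$, a loss at arbitrarily large budgets takes exactly 55, where the earlier example used 256.

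## 1 INTRODUCTION

Suppose three solutions answer 17 with score $0.5$ each, and two answer 42 with score $0.8$ each. Plurality returns 17. The *half-floor* weight $\max(v,1/2)$ returns 42, by $1.6$ to $1.5$. If scores are calibrated and errors fall evenly on $K$ wrong answers, the likelihood ratio for 42 against 17 is $(4K)^2/K^3=16/K$. The same override is sensible for $K=3$ and harmful for $K=50$.

Anonymous (2027, Proposition 4) turns this effect into an impossibility result. Every bounded positive weight that is nonconstant on $(0,1)$ loses to plurality on some calibrated law with evenly spread errors. The number of wrong answers depends on the weight, and that proposition expressly makes no claim about a fixed alphabet.

**What a single decision misses.** A weight that makes harmful overrides also resolves count ties well. Error exponents settle the balance at large budgets. A lower bound on the size of a counterexample must also exclude a loss at each finite budget, however many rare wrong answers there are.

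**Our contribution.** We work with calibrated iid samples, a uniquely correct mode, and score-independent wrong answers. Theorem 1 gives the exact class of bounded positive weights that are safe at large budgets. Theorem 2 shows that, for a sufficiently weak nondecreasing Lipschitz bonus, finite budgets admit no further counterexamples. Together they give the exact size of the smallest counterexample for such bonuses. It is exponential in the inverse intensity.

## 2 SETUP: SCORES, ALLOCATIONS, AND SAFETY

**The model.** There is one correct answer $a^\star$ and there are $K\ge1$ wrong answers, or *rivals*. An *allocation* $\pi$ is a positive probability vector on the rivals. A candidate has a score $V\in[0,1]$ with law $\mu$ and an answer $A$ with

$$P(A=a^\star\mid V)=V,\qquad P(A=a\mid V)=\pi_a(1-V).$$

Put $\kappa=\max_a\pi_a$, $p=\mathbb EV$, $q_a=(1-p)\pi_a$ and $q=(1-p)\kappa$. We call $\mu$ *admissible* if $q<p<1$. Equivalently, $\tau<p<1$ with $\tau=\kappa/(1+\kappa)$.

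**Votes.** A *weight* is a bounded measurable $h:[0,1]\to(0,\infty)$. From $N$ iid candidates, $\widehat A_h$ returns the answer with the largest total of $h(V_i)$. Ties go to the answer that appears first. Its error probability is $e_h(N)$ and its exponent is $I_h=-\lim N^{-1}\log e_h(N)$. Plurality is $h=1$.

**Two guarantees.** A weight is *safe at every budget* for $\pi$ if $e_h(N)\le e_1(N)$ for all admissible $\mu$ and all $N\ge1$. It is *eventually safe* if, for each admissible $\mu$, this holds for all sufficiently large $N$.

We write $\lambda(v)=\log\frac{v}{1-v}$ and $\ell(v)=\lambda(v)+\log(1/\kappa)$, with infinite values at the endpoints.

## 3 WHICH WEIGHTS ARE SAFE AT LARGE BUDGETS?

**Theorem 1 (The eventually safe class).** *A weight $h$ is eventually safe for $\pi$ if and only if, for all $u\in(\tau,1)$ and $v\in[0,1]$,*

$$\frac{h(v)}{h(u)}\ \text{ lies weakly between }\ 1\ \text{ and }\ \frac{2\ell(v)}{\ell(u)}-1. \tag{1}$$

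*Under (1), $I_h>I_1$ for every admissible law on which $h(V)$ is not almost surely constant. If (1) fails, $I_h<I_1$ for an admissible law with two scores. For nondecreasing $h$, condition (1) is equivalent to $\log(1/\kappa)\le\Lambda(h)$, where*

$$\Lambda(h)=\inf_{\substack{0<u<v<1\\ h(u)<h(v)}}\left\{2h(u)\frac{\lambda(v)-\lambda(u)}{h(v)-h(u)}-\lambda(u)\right\}. \tag{2}$$

For uniform $\pi$, the maximum-likelihood vote uses $\ell$ as its weight. Locally, (1) lets $\log h$ rise up to *twice* as fast as $\log\ell$. It also forbids jumps in $(\tau,1)$, so a step bonus placed there fails at every intensity.

## 4 CAN A SMALLER EXAMPLE LOSE AT A FINITE BUDGET?

### 4.1 The exact threshold for weak bonuses

**Theorem 2 (Safety at every budget).** *Let $b:[0,1]\to[0,1]$ be nondecreasing, Lipschitz and nonconstant. There is $\eta_0(b)>0$ with the following property. For $0<\eta\le\eta_0(b)$, $h=1+\eta b$, and every allocation $\pi$ on any finite number of rivals, these are equivalent:*

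1. *$h$ is safe at every budget.*
2. *$h$ is eventually safe.*
3. *$\log(1/\kappa)\le\Lambda(h)$.*

*As $\eta\to0$, $\Lambda(h)=2/(L\eta)+O(1)$, where $L=\sup_{0<u<v<1}\frac{b(v)-b(u)}{\lambda(v)-\lambda(u)}$.*

The constant $\eta_0$ does not depend on the budget, the score law or the allocation. Under condition 3, one fixed weight is never less accurate than plurality, and it has a strictly better exponent whenever its bonus varies.

**Corollary 1 (The smallest counterexample).** *Let $h(v)=1+\eta(v-1/2)_+$. In the model of Section 2, the least number of rivals for which some admissible law gives a loss at arbitrarily large budgets is*

$$\lfloor e^{8/\eta}\rfloor+1$$

*for every $\eta>0$. For all sufficiently small $\eta$, this is also the least number for which a loss occurs at any budget.*

The half-floor is proportional to the case $\eta=2$, and $e^4\approx54.6$. With 55 equally likely rivals, it eventually loses when most scores are $0.5$ and a sufficiently small fraction are $0.52$. With at most 54 rivals it is eventually safe.

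### 4.2 Why the hypotheses are needed

**Proposition 1 (Strong bonuses).** *For $K=1$, some nondecreasing Lipschitz weight is eventually safe but loses $1/96$ in accuracy at three votes on an admissible law.*

**Proposition 2 (Score-dependent errors).** *Let $K\ge2$ and let $h$ be nonconstant on $(\tau,1)$. Allow the allocation to depend on the score while staying arbitrarily close to $\pi$. Then some calibrated law on the same answers has a uniquely correct mode and $I_h<I_1$.*

## 5 RELATED WORK

**Protection against plurality.** The closest work is Anonymous (2027), which supplies our model, both notions of safety, and the exponent formula. Its Propositions 4 and 5 construct counterexamples, the latter with 256 rivals for the half-floor, without lower bounds on their size. Its every-budget guarantee in this model (Proposition 9) requires $\eta N\sup b<1$, so it covers only tie-breaking. Its fixed-intensity guarantee depends on the score law and concerns large budgets. Han et al. (2026) study dominance over a different baseline, a single query.

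**Optimal and imperfect weights.** Log-odds weights are classical (Nitzan & Paroush, 1982; Kuncheva & Rodríguez, 2014), and Kuang et al. (2026) derive a version for verifier scores. Bai et al. (2024) study the accuracy lost by using estimated weights. Manfredi (2026) shows that uninformative weights hurt in large groups, which is the mechanism behind Proposition 2.

**Tools.** Exchanging labels to compare selection rules goes back to Bahadur & Goodman (1952). We also use the standard single-crossing criterion for stochastic order, exponential tilting with a local estimate as in Bahadur & Ranga Rao (1960), and the concentration inequality of Esseen (1966).

## 6 DISCUSSION AND LIMITATIONS

With score-independent errors, a counterexample to a weak nondecreasing Lipschitz bonus must give every rival an exponentially small share of the errors. We have not computed $\eta_0$. In particular, we do not prove that the half-floor is safe at every budget with at most 54 rivals. Exact calibration and score independence are idealizations, and Proposition 2 shows that the second cannot simply be relaxed.

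## A PROOF OF THEOREM 1

Cramér's theorem gives, for any finite-answer law and any weight (Anonymous, 2027, Section B.10),

$$e^{-I_h}=\max_{a\ne a^\star}\ \inf_{s\ge0}\ \mathbb E\exp\{-sh(V)(\mathbf 1\{A=a^\star\}-\mathbf 1\{A=a\})\}, \tag{3}$$

provided all answers have positive probability. In our model the moment increases with $\pi_a$. Put $\psi_v(y)=ve^{-y}+\kappa(1-v)e^y$. Then

$$e^{-I_h}=1-p-q+\inf_{s\ge0}\mathbb E\psi_V(sh(V)),\qquad e^{-I_1}=1-p-q+2\sqrt{pq}.$$

For $0<v<1$, $\psi_v(y)=2\sqrt{\kappa v(1-v)}\cosh(y-\ell(v)/2)$. So, with $\theta=\ell(u)/2$, condition (1) says exactly that

$$\psi_v(\theta h(v)/h(u))\le\psi_v(\theta).$$

This equivalence also holds at $v=0,1$.

**A preliminary observation.** Suppose (1) holds whenever $v>u$. Then $h(v)/h(u)>2\ell(v)/\ell(u)-1$ whenever $v<u$. This is clear if $\ell(v)\le0$. Otherwise put $\rho=\ell(v)/\ell(u)<1$. The reversed pair gives $h(v)/h(u)\ge\rho/(2-\rho)>2\rho-1$.

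For nondecreasing $h$, therefore, only pairs $u<v<1$ with $h(u)<h(v)$ matter. For these, (1) rearranges to

$$\ell(u)\le2h(u)\frac{\lambda(v)-\lambda(u)}{h(v)-h(u)},$$

which is automatic when $u\le\tau$. This proves the equivalence with $\log(1/\kappa)\le\Lambda(h)$.

**Sufficiency.** Take $u=p$, $\theta=\ell(p)/2$ and $r=h(V)/h(p)$. Since $\psi_v$ is affine in $v$,

$$\mathbb E\psi_V(\theta r)\le\psi_p(\theta)=2\sqrt{pq}. \tag{4}$$

If $h(V)$ is almost surely constant, the votes coincide. If (4) is strict, $I_h>I_1$. In the remaining case, the observation shows that almost surely either $r=1$, or $p<V<1$ and $\theta r=\ell(V)-\theta$. The second event has positive probability, and on it $\psi_V'(\theta r)>0>\psi_V'(\theta)$. Thus

$$\mathbb E[r\psi_V'(\theta r)]>\mathbb E\psi_V'(\theta)=\psi_p'(\theta)=0.$$

Decreasing $\theta$ slightly brings the left side of (4) below $2\sqrt{pq}$, so again $I_h>I_1$.

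**Necessity.** Let (1) fail at $(u,v)$. Put $r=h(v)/h(u)$, $\theta=\ell(u)/2$ and $\mu=(1-\epsilon)\delta_u+\epsilon\delta_v$, which is admissible for small $\epsilon$. The minimizer $s_\epsilon$ of $(1-\epsilon)\psi_u(s)+\epsilon\psi_v(sr)$ tends to $\theta$ by convexity. For small $\epsilon$ we thus have $\psi_v(s_\epsilon r)>\psi_v(\theta)$, and always $\psi_u(s_\epsilon)\ge\psi_u(\theta)$. The minimum exceeds $\psi_p(\theta)\ge2\sqrt{pq}$, so $I_h<I_1$. ∎

## B PROOF OF THEOREM 2

**Reading guide.** By Theorem 1, we need only prove the estimate for $\Lambda$ and that condition 3 implies condition 1. We bound the probability of harmful overrides by a fraction of the gains. Section B.3 treats rare rivals. Section B.4 treats the others when the parameters leave slack, and Section B.5 treats the remaining critical range.

Constants $c,C>0$ depend only on $b$ and may change between lines. We write $x\asymp y$ for $cy\le x\le Cy$. We take $\eta$ small whenever needed, and $o(1)$ tends to zero with $\eta$ uniformly in $\mu,\pi,N$. Put

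$$t=\frac1{L\eta},\qquad \omega=\frac p{1-p}>\kappa,\qquad \nu=N\sqrt\kappa,\qquad \xi=\frac{e^{-t}}{\sqrt\kappa}.$$

### B.1 A comparison law

Let $B$ be the Lipschitz constant of $b$, and let $L(u,v)$ be the quotient defining $L$. Then $0<L\le B/4$. Concavity of the logarithm gives $\lambda(v)-\lambda(u)\ge\log(v/u)\ge(v-u)\log(1/u)$, so $\log(1/u)\le B/L(u,v)$.

The expression in (2) is $2h(u)/(\eta L(u,v))-\lambda(u)$. It is at least $(2/\eta-B)/L$. Along pairs with $L(u,v)\to L$, the value $u$ stays away from zero. Hence $\Lambda(h)=2t+O(1)$. We now assume condition 3, which gives

$$\xi\le C,\qquad \kappa^{-\eta}\le C. \tag{5}$$

Fix $\omega_1\ge e^{12/L}$ such that $\sqrt x\ge\frac B2\log x$ for all $x\ge\omega_1$.

**Lemma 1.** *Let $s=t$, or let $\omega\ge\omega_1$ and $s=(\log\omega)/(2\eta)$. There is a law $G$ on $[1,1+\eta]$ such that a wrong vote's weight is stochastically smaller than $G$, and a correct vote's weight is stochastically larger than $G_s(dw)\propto e^{sw}G(dw)$. For $s=t$, both laws have densities in $[c,C]$ relative to the law of $h(V)$.*

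*Proof.* Define $\widetilde V$ by $\lambda(\widetilde V)=x_0+sh(V)$, choosing $x_0$ so that $\mathbb E\widetilde V=p$. Let $G$ be the law of $h(V)$ reweighted by $(1-\widetilde V)/(1-p)$. Reweighting by $\widetilde V/p$ gives $G_s$. Each density varies by a factor of at most $e^{s\eta}$.

The function $\lambda(v)-x_0-sh(v)$ changes sign once, from negative to positive. For $s=t$, it is nondecreasing by the definition of $L$. In the other case, $x_0+s(1+\eta)\ge\log\omega$, so the function is negative where $\lambda(v)<\frac12\log\omega$. Elsewhere it is nondecreasing, because $\lambda'(v)\ge\sqrt\omega\ge s\eta B$.

Let $v_0$ be a crossing point. For bounded nondecreasing $f$,

$$\mathbb E[(V-\widetilde V)f(h(V))]=\mathbb E[(V-\widetilde V)\{f(h(V))-f(h(v_0))\}]\ge0.$$

This gives both orderings. ∎

Let $X_j$ and $Y_j$ be sums of $j$ draws from $G_s$ and $G$, respectively, all independent of each other and of the candidates. With $M=\int e^{sw}dG\ge e^s$, comparison of densities gives, for $f\ge0$,

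$$\mathbb Ef(Y_m,X_n)=M^{m-n}\,\mathbb E[f(X_m,Y_n)e^{-s(X_m-Y_n)}]. \tag{6}$$

Except in Lemma 2(a), we use $s=t$ and write $Z_j=t(X_j-Y_j)$.

### B.2 Gains and losses

Let $N_\star$ and $N_a$ be the answer counts. For $n\ge m\ge1$, define

$$O_a(n,m)=\{\widehat A_1=a^\star,\ \widehat A_h=a,\ N_\star=n,\ N_a=m\}.$$

Let $O'_a(n,m)$ be the same event with the roles of $a$ and $a^\star$ exchanged. Put $O_a=\bigcup_{n>m}O_a(n,m)$ and

$$\Gamma_a(j)=P(O_a'(j,j))-P(O_a(j,j)),\qquad \Gamma=\sum_{a,j}\Gamma_a(j)+\sum_{a}\sum_{n>m}P(O'_a(n,m)).$$

Then

$$e_1(N)-e_h(N)=\Gamma-\sum_aP(O_a). \tag{7}$$

An override of a lead $d=n-m\ge1$ requires $(1+\eta)m\ge n$. So we only consider $d\le\eta m$, which implies $m\ge1/\eta$ and $n\le2m$.

Let $y_a$ be the largest total among rivals other than $a$, or zero if there are none. Define

$$T_a(j)=\{\widehat A_1=a,\ N_a=N_\star=j\},\qquad g_m(y)=P(X_m\ge Y_m+1,\ X_m\ge y).$$

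**Lemma 2.** *Let $d=n-m\ge1$.*

*(a) For either choice of $s$ in Lemma 1, $P(O_a(n,m))\le(e^{-s}\omega/\pi_a)^dP(O_a'(n,m))$.*

*(b) Given the answer sequence and the other rivals' totals, with $y_a=y$, the probability of $O_a(n,m)$ is at most $P(Y_m-X_m\ge d,\ Y_m\ge y)\le e^{-td}g_m(y)$.*

*(c) $\Gamma_a(j)\ge\mathbb E[(1-e^{-Z_j})_+;\,T_a(j),\,X_j>y_a]\ge0$. For $j>m$, also $\Gamma_a(j)\ge\frac14\mathbb E[g_m(y_a);\,T_a(j)]$.*

*Proof.* Fix an answer sequence with counts $n\ge m$ on which plurality is correct, and fix the other rivals' totals. Exchanging $a$ and $a^\star$ divides its probability by $(\omega/\pi_a)^{n-m}$ and makes plurality return $a$.

Let $f(x,y)$ indicate that $a$ wins the original weighted vote when its total is $x$ and the correct total is $y$. The same function indicates a correct win in the exchanged sequence. It increases in $x$, decreases in $y$, and vanishes for $x<y$. By Lemma 1, the loss has conditional probability at most $\mathbb Ef(Y_m,X_n)$. The exchanged gain has conditional probability at least $\mathbb Ef(X_m,Y_n)$. Equation (6) gives (a) and, with $n=m=j$, the first part of (c).

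For the second part, $G_t$ stochastically dominates $G$. So the last $j-m$ draws contribute a nonnegative difference with probability at least $1/2$. They also strictly increase the correct total, and $1-e^{-t}\ge1/2$.

For (b), the last $d$ correct votes weigh at least $d$. Apply Lemma 1 and then (6) to the first $m$. ∎

Given all counts and totals, the order of the answers is uniformly random. Plurality therefore chooses uniformly among count leaders.

### B.3 Rare rivals

Fix $a_0$ with $\pi_{a_0}=\kappa$. Call $a$ *rare* if $\pi_a<\delta\kappa$, and *common* otherwise. By (5), we can fix a constant $\delta\in(0,1)$ such that, for $m\ge1/\eta\ge4$,

$$\sum_{a\text{ rare}}(\pi_a/\kappa)^{m/2}\le\kappa^{-1}\delta^{m/2-1}\le(C\delta^{1/4})^m\le3^{-6m}. \tag{8}$$

For rare $a$, split $O_a(n,m)$ according to $k=N_{a_0}\le n$.

If $k\le m/2$, exchange the names $a$ and $a_0$, keeping the scores. This maps injectively into $O_{a_0}$ and multiplies probability by $(\kappa/\pi_a)^{m-k}$. These outcomes contribute at most $(\pi_a/\kappa)^{m/2}P(O_{a_0})$.

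If $k>m/2$, write $n+k+m=2j+l$ with $l\in\{0,1\}$. Since $k\ge d+2$, we have $j>n$. Compare the counts $(n,k,m)$ and $(j,j,l)$ for $(a^\star,a_0,a)$. Their probabilities have ratio

$$\frac{j!^2}{n!\,k!\,m!}\Big(\frac\omega\kappa\Big)^{n-j}\Big(\frac{\pi_a}\kappa\Big)^{m-l}\le3^{5m}\Big(\frac{\pi_a}\kappa\Big)^{m/2},$$

because $j!^2\le(n+k+m)!$ and $n+k+m\le5m$.

The remaining votes have the same conditional law in both cases. A loss requires their counts to be at most $n$. Under $(j,j,l)$, plurality then returns $a_0$ with probability $1/2$. The possible single vote for $a$ weighs less than $m$, so it does not affect $g_m$. By Lemma 2(b,c), this value of $k$ contributes at most $8\cdot3^{5m}(\pi_a/\kappa)^{m/2}\Gamma_{a_0}(j)$.

There are at most $2m^2$ pairs $(n,k)$ for each $m$, and $\Gamma_{a_0}(j)\le\Gamma$. Summing with (8) over $m\ge1/\eta$ gives

$$\sum_{a\text{ rare}}P(O_a)\le o(1)\{\Gamma+P(O_{a_0})\}.$$

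By (7), it now suffices to prove

$$\sum_{a\text{ common}}P(O_a)\le\Gamma/4. \tag{9}$$

### B.4 Common rivals outside the critical range

If $\omega\ge\omega_1$, use $s=(\log\omega)/(2\eta)$. Then $e^{-s}\omega\le e^{-3t}$, so (5) makes the base in Lemma 2(a) $o(1)$, and (9) follows. If $\omega<\omega_1$ and $\kappa\ge e^{-t/2}$, the same lemma with $s=t$ suffices. Assume from now on that $\omega<\omega_1$ and $\kappa<e^{-t/2}$.

Write $\beta_a(n,m)=P(N_\star=n,N_a=m)$, and fix a constant $\alpha>0$.

**Large counts.** Let $m\ge\max(\alpha\nu,6)$ and $k=\lceil m/2\rceil\ge3$. Given $N_\star=N_a=m$, some other rival has at least $k$ votes with probability at most

$$\binom Nk(2\kappa)^{k-1}\le\frac{(4e\sqrt\kappa/\alpha)^k}{2\kappa}\le\frac12 .$$

Otherwise $y_a<m\le X_m$, and plurality returns $a$ with probability $1/2$. Lemma 2(c) gives

$$\Gamma_a(m)\ge\tfrac14\beta_a(m,m)\,\mathbb E(1-e^{-Z_m})_+\ge\tfrac18\beta_a(m,m)g_m(0). \tag{10}$$

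The multinomial formula gives $\beta_a(n,m)\le(2N\omega/m)^d\beta_a(m,m)$. With Lemma 2(b),

$$P(O_a(n,m))\le8(2\omega\xi/\alpha)^d\,\Gamma_a(m). \tag{11}$$

**Small counts.** Let $m<\alpha\nu$, so that $n\le2\alpha\nu\le N/4$. For common $a$,

$$\frac{\beta_a(n,m)}{\beta_a(n,n)}\le\Big(\frac n{(N-2n)\pi_a}\Big)^d\le\Big(\frac{4\alpha}{\delta\sqrt\kappa}\Big)^d.$$

Consider the $N-n-m$ remaining votes. Put $\chi=0$ if one of their counts exceeds $n$. Otherwise put $\chi=1/(1+k)$, where $k$ of their counts equal $n$. Lemma 2(b) gives

$$P(O_a(n,m))\le\beta_a(n,m)e^{-td}\,\mathbb E[\chi g_m(y_a)].$$

Deleting the last $d$ of these votes gives the law of the remaining votes under counts $(n,n)$. Deletion cannot decrease $\chi$ or increase $y_a$. Plurality then returns $a$ with probability at least $\chi/2$. By Lemma 2(c),

$$P(O_a(n,m))\le8(4\alpha\xi/\delta)^d\,\Gamma_a(n). \tag{12}$$

**Summing.** If the bases in (11) and (12) are at most $1/100$, the total is at most $16\Gamma/99$, which proves (9). Fix a sufficiently small constant $\epsilon>0$. Then (9) holds in each of three cases:

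- If $\omega\le\epsilon^2$, take $\alpha=\epsilon$.
- If $\xi\le\epsilon$, take $\alpha=1$.
- If $\nu\le\epsilon/\eta$, take $\alpha=1/\epsilon$. Since $m\ge1/\eta$, only (11) is needed.

### B.5 The critical range

In the remaining range, $\omega\asymp1$ and $\nu>\epsilon/\eta$. Every common rival has

$$\pi_a\asymp\kappa\asymp e^{-2t},\qquad \theta_a:=\tfrac12\log(p/q_a)=t+O(1).$$

Put $R_a=1-p-q_a+2\sqrt{pq_a}\asymp1$, $\sigma^2=\operatorname{Var}b(V)$ and $\zeta=\nu\sigma^2$. Then

$$\beta_a(n,m)=R_a^Ne^{\theta_a(n-m)}P^0(N_\star=n,N_a=m), \tag{13}$$

where $P^0$ gives each of the two answers probability $\sqrt{pq_a}/R_a\asymp\sqrt\kappa$.

We twice use an elementary bound. If $U$ lies in an interval of length one and $U'$ is an independent copy, then $|\mathbb Ee^{iU}|^2=\mathbb E\cos(U-U')\le1-\operatorname{Var}(U)/2$. Hence

$$|\mathbb Ee^{iU}|\le1-\operatorname{Var}(U)/4. \tag{14}$$

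**The gain from ties.** By (6), the law of $Z_m$ puts at least as much mass on any positive set as on its reflection. Apply (14) to $Y_1/\eta$, whose variance is at least $c\sigma^2$ by Lemma 1. This gives

$$\mathbb E(1-e^{-Z_m})_+\ge\tfrac12\mathbb E(1-e^{-|Z_m|})\ge c\,\mathbb E[1-\cos(LZ_m)]\ge c\min(1,m\sigma^2).$$

Under $P^0$, the sum $N_\star+N_a$ is binomial with mean $\asymp\nu$ and success probability below $1/2$. It is even with probability at least $1/2$. It is within a factor two of its mean with probability at least $3/4$. Given that it equals $2m$, the counts tie with probability at least $1/(2\sqrt m)$. Using (13), and (10) with a small constant $\alpha$, we obtain

$$\Gamma\ge c\,\frac{\min(1,\zeta)}{\sqrt\nu}\sum_{a\text{ common}}R_a^N. \tag{15}$$

**Overrides when $\zeta\le\sqrt t$.** We have $|Z_1|\le1/L$, $\mathbb EZ_1^2\le C\sigma^2$ by Lemma 1, and $\mathbb Ee^{-Z_1}=1$ by (6). Taylor expansion gives $|\mathbb EZ_1|\le C\sigma^2$, and then $\mathbb Ee^{\pm3Z_1}\le e^{C\sigma^2}$. Markov's inequality for $\cosh(3Z_m)-1$ yields

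$$P(|Z_m|\ge td)\le4e^{-3td}(e^{C\sigma^2m}-1).$$

Under $P^0$, given $N_a=m\le N/2$, the count $N_\star$ is binomial with variance $\asymp\nu$. Each of its values thus has probability at most $C/\sqrt\nu$. Lemma 2(b), (13) and $\theta_a\le2t$ give

$$P(O_a)\le\frac{CR_a^N}{\sqrt\nu}\sum_{d\ge1}e^{-td}\,\mathbb E^0[e^{C\sigma^2N_a}-1]\le\frac{CR_a^N}{\sqrt\nu}e^{-t}(e^{C\zeta}-1).$$

For $\zeta\le\sqrt t$, we have $e^{-t}(e^{C\zeta}-1)\le o(1)\min(1,\zeta)$. With (15), this proves (9).

**Overrides when $\zeta>\sqrt t$.** Put $r=h(V)/h(p)$, so that $|r-1|\le\eta$, and

$$S=\theta_ar\,(\mathbf 1\{A=a^\star\}-\mathbf 1\{A=a\}),\qquad F_a=\mathbb Ee^{-S},\qquad dQ=e^{-S}dP/F_a.$$

Let $S_N$ be the sum over the $N$ candidates. Changing measure and summing over unit intervals,

$$P(O_a)\le P(S_N\le0)\le2F_a^N\sup_xQ(x\le S_N\le x+1). \tag{16}$$

Let $\varphi(z)=\mathbb E_Qe^{izS}$. Esseen's inequality bounds this supremum by an absolute constant times $z_0^{-1}\int_{-z_0}^{z_0}|\varphi(z)|^Ndz$, for any $0<z_0\le1$.

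Since $\theta_ar=t+O(1)$, we have $Q(S=0)\ge c$ and $Q(S\ne0,V\in dv)\ge c\sqrt\kappa\,\mu(dv)$. For an independent copy $S'$, therefore,

$$1-|\varphi(z)|^2=\mathbb E_Q[1-\cos z(S-S')]\ge c\sqrt\kappa\,H(z),\qquad H(z)=\mathbb E_\mu[1-\cos(z\theta_ar)].$$

Because $\theta_a\eta\asymp1$, (14) gives $H(z)\ge cz^2\sigma^2$ for $|z|\le z_0$, a small constant. Use this on half of $H$ and Jensen's inequality on the other half:

$$|\varphi(z)|^N\le e^{-c\zeta z^2}\,\mathbb E_\mu e^{-c\nu(1-\cos(z\theta_ar))}.$$

Fix $w=\theta_ar\ge t/2$. The integral of $e^{-c\nu(1-\cos wz)}$ over one period is at most $C/(w\sqrt\nu)$. The maxima of $e^{-c\zeta z^2}$ over consecutive periods sum to at most $C(1+w/\sqrt\zeta)$. So (16) becomes

$$P(O_a)\le\frac{CF_a^N}{\sqrt\nu}\Big(\frac1t+\frac1{\sqrt\zeta}\Big)\le o(1)\frac{F_a^N}{\sqrt\nu}. \tag{17}$$

It remains to compare $F_a$ with $R_a$. This is the only step that uses the exact threshold rather than (5). Write $\pi_a=\kappa e^{-2\gamma}$ with $0\le\gamma\le C$, so that $\theta_a=\theta+\gamma$ with $\theta=\ell(p)/2$. By (4),

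$$\mathbb E[Ve^{-\theta_ar}+\pi_a(1-V)e^{\theta_ar}]\le e^{-\gamma(1-\eta)}\,\mathbb E\psi_V(\theta r)\le2e^{\eta\gamma}\sqrt{pq_a}.$$

Thus $F_a\le R_a+C\eta\gamma\sqrt\kappa$. On the other hand,

$$R_{a_0}-R_a=(\sqrt q-\sqrt{q_a})(2\sqrt p-\sqrt q-\sqrt{q_a})\ge c\gamma\sqrt\kappa.$$

Hence $F_a\le R_a^{1-\rho}R_{a_0}^{\rho}$ with $\rho=C\eta<1$. There are at most $1/(\delta\kappa)$ common rivals, and $a_0$ is one of them. Hölder's inequality and (5) give

$$\sum_{a\text{ common}}F_a^N\le(\delta\kappa)^{-\rho}R_{a_0}^{N\rho}\Big(\sum_{a\text{ common}}R_a^N\Big)^{1-\rho}\le C\sum_{a\text{ common}}R_a^N.$$

Together with (15) and (17), this proves (9) and the theorem. ∎

## C PROOFS OF THE COROLLARY AND PROPOSITIONS

**Corollary 1.** We show that $\Lambda(h)=8/\eta$. For $u\ge1/2$, convexity of $\lambda$ puts the infimum over $v$ in (2) at $v\downarrow u$. Its value is

$$\frac{2}{\eta u(1-u)}+2\sinh\lambda(u)-\lambda(u)\ge\frac8\eta,$$

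with equality at $u=1/2$. For $u<1/2<v$, the expression is at least $8/\eta$, since $\lambda(u)<0$ and $\lambda(v)\ge4(v-1/2)$. Finally, $\kappa\ge1/K$, with equality for the uniform allocation. Apply Theorems 1 and 2. ∎

**Proposition 1.** Let $h(v)$ be $2\lambda(v)-\log2$, clipped to $[\log2,\log(9/2)]$. If $h(u)<h(v)$, then $h(u)\ge\lambda(u)$ and $h(v)-h(u)\le2(\lambda(v)-\lambda(u))$. So $\Lambda(h)\ge0$, and $h$ is eventually safe for $K=1$.

Let the scores $2/3$ and $3/4$ be equally likely. At $N=3$, the rules differ only when one high score opposes two low scores, and the high score then wins. The change in accuracy is

$$\tfrac38\left(\tfrac34\cdot\tfrac19-\tfrac14\cdot\tfrac49\right)=-\tfrac1{96}.\qquad ∎$$

**Proposition 2.** By repeated bisection, choose $\tau<u<v<1$ with $h(u)\ne h(v)$ and with $\rho=e^{\lambda(v)-\lambda(u)}$ arbitrarily close to one. Make the two scores equally likely. At $u$, use $\pi$. At $v$, raise the share of a leading rival $a_0$ to $\kappa\rho<1$ and scale down the others.

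Then $a_0$ remains a leading rival, its mass $q$ satisfies $p/q=e^{\ell(u)}>1$, and it has the same conditional score law as $a^\star$. Let $W$ have their common, nonconstant weight law. The moment for $a_0$ in (3) is

$$1-p-q+p\,\mathbb Ee^{-sW}+q\,\mathbb Ee^{sW}.$$

It exceeds $1-p-q+2\sqrt{pq}$ at $s=0$ because $p>q$, and at $s>0$ by the strict Jensen inequality. It diverges as $s\to\infty$, so its minimum is attained. Hence $I_h<I_1$. ∎
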